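\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\sech}{sech}

\title{A Recentred Homotopy Framework for Constrained\\
Multiobjective Optimization without Cone Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence of homotopy continuation to
Karush--Kuhn--Tucker (KKT) points of constrained multiobjective problems
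with no condition on the shape of the feasible set. A recent theorem of
Ogunleye, Yao, Zhang and Bui assumes a bounded feasible set, linearly
independent active gradients and a reference-point cone avoidance
condition. We remove the cone condition and weaken the other two
assumptions to boundedness of one sublevel set and the
Mangasarian--Fromovitz constraint qualification. When a homotopy path
fails to reach $t=0$, the reference point is moved to a point of that path
and continuation resumes. For $C^2$ data and every strictly feasible start
in the sublevel set, this process accumulates only at KKT points.

For real analytic or semialgebraic data, however degenerate, finitely many
recentrings suffice, with a bound that is uniform in the starting point.
The resulting path has finite length and converges to a single KKT point
at a H\"older rate. Finiteness also holds for $C^2$ problems with
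nondegenerate KKT points. Under the cone condition no recentring occurs.
Two examples show that analytic problems can require arbitrarily many
recentrings, and that $C^\infty$ problems can require infinitely many.
\end{abstract}

\section{Multiobjective Optimization on General Nonconvex Feasible Sets}
\label{sec:intro}

Multiobjective optimization (MOO) models decisions in which several
criteria compete, as they do in engineering design and economics
\cite{Miettinen}. The constraints in such models are often nonlinear
equations, so the feasible set may be curved and may have nontrivial
topology.

We write $\R^m_+$ and $\R^m_{++}$ for the nonnegative and positive
orthants, $\norm{\cdot}$ for the Euclidean norm, and $J_f$ for the
Jacobian of a map $f$. Vector inequalities are componentwise. Consider
\begin{equation}\label{MOO}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,
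\end{equation}
where $f:\R^n\to\R^p$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^s$ are of class
$C^2$. Let $\Omega$ be the feasible set,
$\Omega^0=\{x\in\Omega:g(x)<0\}$, and
$W^{++}=\{w\in\R^p_{++}:\sum_iw_i=1\}$. A point $x\in\Omega$ is a
\emph{KKT point}, or Pareto-critical point, if there are $w\in\R^p_+$,
$u\in\R^m_+$ and $v\in\R^s$ with
\begin{equation}\label{KKT}
J_f(x)^Tw+J_g(x)^Tu+J_h(x)^Tv=0,\qquad Ug(x)=0,\qquad \sum_{i=1}^pw_i=1,
\end{equation}
where $U=\diag(u)$. For $x\in\Omega$ put
\[
\NC(x)=\{J_g(x)^Tu+J_h(x)^Tv:\ u\in\R^m_+,\ u^Tg(x)=0,\ v\in\R^s\}.
\]

Homotopy methods solve \eqref{KKT} by following the zeros of a family of
systems from an easy system at $t=1$ to the target at $t=0$. The
probability-one approach is due to Chow, Mallet-Paret and Yorke
\cite{CMY}, and Watson \cite{Watson} developed it for nonlinear
programming. The combined homotopy interior point method
\cite{LLY,FLY} treats nonconvex programs under a normal cone condition on
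the feasible set. It was carried over to MOO, and the cone condition was
relaxed, in \cite{SongYao,ZZYL}. Constraint shifting \cite{YYX} asks
instead for a regular deformation of the constraints to a set that
satisfies such a condition.

Most recently, Ogunleye, Yao, Zhang and Bui \cite[Theorem~1]{OYZB} worked
under the following assumptions, in which $x^0\in\Omega^0$ is the
reference point of the homotopy.
\begin{description}
\item[(A)] $\Omega$ is nonempty and bounded.
\item[(B)] The linear independence constraint qualification (LICQ) holds
on $\Omega$.
\item[(C)] The only $x\in\Omega$ with $x^0-x\in\NC(x)$ is $x=x^0$.
\end{description}
Their theorem states that, for almost all initial data, a smooth homotopy
path exists whose accumulation points as $t\to0$ form a nonempty set of
solutions of \eqref{KKT}. They observe that (C) fails on a circle, and
they list weaker assumptions and finer convergence results as future work.
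In fact (C) fails for every $x^0$ on every compact set with more than one
point that is defined by regular equations alone, because a point $x$
farthest from $x^0$ satisfies $x^0-x\in\NC(x)$.

We remove (C) by letting the reference point move. Restarting is an
established idea. Pathfollowing with jumps is studied in \cite{GGJ}. The
closest method is the sequential homotopy method of Potschka and Bock
\cite{PB}, which recentres a proximal homotopy. They note that its
parameter cannot be guaranteed to reach zero, although this is usually
possible under second-order sufficient conditions. For convex functions,
finite termination is known for the related ball-proximal method; see
\cite{RL} and the references there. We know of no earlier result which
guarantees that finitely many restarts lead to a path reaching $t=0$ for
general nonconvex and degenerate analytic problems.

Our contributions are the following.
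\begin{enumerate}
\item Convergence to the KKT set is proved without (C), with (A) and (B)
weakened, and with no exceptional set of starting points
(Theorem~\ref{main}(i)). Under (C) the first path already succeeds
(Theorem~\ref{main}(v)).
\item For analytic or semialgebraic problems, and for nondegenerate $C^2$
problems, the number of recentrings is finite and uniformly bounded
(Theorem~\ref{main}(ii)). This is the principal result.
\item For analytic or semialgebraic problems, the path has finite length
and a single limit (Theorem~\ref{main}(iii)). Once finiteness is known,
this follows by the argument used for central paths in \cite{GDP,BMN}.
\item Infeasible starting points are covered
(Corollary~\ref{cor:infeasible}), and two examples show the limits of the
finiteness statement.
\end{enumerate}

Section~\ref{sec:theory} constructs the homotopy and proves the
convergence theorem. Section~\ref{sec:alg} states the algorithm and treats
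infeasible starts. Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusion} lists open questions.

\section{Homotopy Theory and the Recentred Continuation Framework}
\label{sec:theory}

\subsection{Assumptions and Regularity Conditions}

Fix $w^0\in W^{++}$ and a level $\ell\in\R$, and put
\[
\ph=(w^0)^Tf,\qquad
\Omega_\ell=\{x\in\Omega:\ph(x)\le\ell\},\qquad
\Omega^0_\ell=\{x\in\Omega^0:\ph(x)<\ell\}.
\]
Two assumptions are in force throughout this section.
\begin{description}
\item[(A$'$)] $\Omega_\ell$ is bounded and $\Omega^0_\ell$ is nonempty.
\item[(B$'$)] The Mangasarian--Fromovitz constraint qualification holds on
$\Omega_\ell$: if $x\in\Omega_\ell$, $u\ge0$, $u^Tg(x)=0$ and
$J_g(x)^Tu+J_h(x)^Tv=0$, then $(u,v)=0$.
\end{description}
If $\Omega^0\neq\emptyset$, then (A) and (B) imply (A$'$) and (B$'$) for
any $\ell>\max_\Omega\ph$.

Call $x\in\Omega$ \emph{stationary} if $-\nabla\ph(x)\in\NC(x)$, that is,
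if $x$ is a KKT point with weight $w^0$. A stationary point is
\emph{nondegenerate} if LICQ holds there, the multipliers of the active
inequalities are positive, and the Hessian of $\ph+u^Tg+v^Th$ is a
nondegenerate quadratic form on the orthogonal complement of the active
constraint gradients. Otherwise it is \emph{degenerate}. For finite
termination we use either one of the following conditions.
\begin{description}
\item[(D1)] On a neighborhood of $\Omega_\ell$, the maps $f,g,h$ are
definable in a polynomially bounded o-minimal expansion of the real field.
\item[(D2)] Every stationary point in $\Omega_\ell$ is nondegenerate.
\end{description}
Condition (D1) holds whenever each component of $f,g,h$ is real analytic
or semialgebraic near the compact set $\Omega_\ell$, since the structure
$\R_{\mathrm{an}}$ is o-minimal and polynomially bounded \cite{DM}. It
allows continua of stationary points and failure of strict
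complementarity.

\subsection{Recentred Homotopy Formulation}

The homotopy of \cite{OYZB} treats the weights $w\ge0$ as unknowns,
subject to
\[
(1-t)\Big(1-\sum_jw_j\Big)=t\big(w_i^{3/2}-(w_i^0)^{3/2}\big),
\qquad i=1,\dots,p.
\]
For $0<t\le1$ these equations force $w=w^0$. Indeed, if the left side were
positive, then $w>w^0$ and so $\sum_jw_j>1$, a contradiction. The negative
case is symmetric. We therefore drop this block.

For a reference point $y\in\Omega^0_\ell$ and a parameter
$b=(\mu,a)\in\R^m_{++}\times\R^n$, define
\begin{equation}\label{H}
H_{y,b}(\omega,t)=
\begin{bmatrix}
(1-t)\big(\nabla\ph(x)+J_g(x)^Tu+ta\big)+J_h(x)^Tv+t(x-y)\\
h(x)\\
Ug(x)+t\mu
\end{bmatrix},
\qquad \omega=(x,u,v).
\end{equation}
Let $\omega^0=(y,u^0,0)$, where $u_i^0=-\mu_i/g_i(y)$. Then
$H_{y,b}(\omega^0,1)=0$. For $a=0$, \eqref{H} is the map of \cite{OYZB}
with initial data $(y,w^0,u^0,0)$. The term $t(1-t)a$ is a standard device
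for obtaining smooth paths. It plays no other role, and $a=0$ is allowed
in all the convergence statements. Put
\[
Z(y,b)=\{(\omega,t):H_{y,b}(\omega,t)=0,\ u>0,\ 0<t<1,\ \ph(x)<\ell\}
\cup\{(\omega^0,1)\}.
\]
By the last two blocks of \eqref{H}, $x\in\Omega^0_\ell$ at every point of
$Z(y,b)$.

\begin{definition}
The \emph{leg} $\Gamma(y,b)$ is the connected component of $Z(y,b)$ that
contains $(\omega^0,1)$. It is \emph{complete} if $\inf t=0$ on it. A
\emph{piece} of the leg is a compact connected subset $C$ that contains
$(\omega^0,1)$. With $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(0)=0$, put
\[
R(C)=\max_C\norm{x-y},\qquad
\gain(C)=\ph(y)-\min_C\ph(x)-\psi(R(C)),\qquad
\Delta(y,b)=\sup_C\gain(C).
\]
\end{definition}

The one-point piece has gain zero, so $0\le\Delta(y,b)<\infty$, and there
is always a piece with gain at least $\Delta(y,b)/2$. If the leg is an
arc, its pieces are its initial segments. The penalty $\psi$ excludes long
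excursions that achieve little descent.

\begin{definition}\label{def:cont}
A \emph{recentred continuation} from $y^0\in\Omega_\ell^0$ proceeds as
follows for $k=0,1,\dots$. Choose $b^k$ and let
$\Gamma_k=\Gamma(y^k,b^k)$. If $\Gamma_k$ is complete, stop. Otherwise
choose a piece $C_k$ of $\Gamma_k$ with
$\gain(C_k)\ge\frac12\Delta(y^k,b^k)$, and let $y^{k+1}$ be the
$x$-component of a point of $C_k$ at which $\ph$ is least.
\end{definition}

\subsection{Initialization and Limiting Behavior}

Let $G=\max_{\Omega_\ell}\norm{\nabla\ph}$. Choose $M>0$ such that the
first-order Taylor remainders of $\ph$ and of $(g,h)$ between any
$x,z\in\Omega_\ell$ have norm at most $M\norm{z-x}^2$. We begin with two
familiar consequences of (B$'$). The second expresses prox-regularity
\cite{RW}.

\begin{lemma}\label{lem:mult}
There is $\kappa>0$ such that, for all $x\in\Omega_\ell$, $u\ge0$ and $v$,
\begin{equation}\label{mult}
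\norm{(u,v)}\le\kappa\big(\norm{J_g(x)^Tu+J_h(x)^Tv}+|u^Tg(x)|\big).
\end{equation}
With $\Lambda=\kappa M$, all $x,z\in\Omega_\ell$ and $\nu\in\NC(x)$ satisfy
\begin{equation}\label{prox}
\ip{\nu}{z-x}\le\Lambda\norm{\nu}\,\norm{z-x}^2 .
\end{equation}
\end{lemma}

\begin{proof}
The expression in parentheses in \eqref{mult} is continuous and positively
homogeneous in $(u,v)$. By (B$'$) it is positive on the compact set where
$x\in\Omega_\ell$, $u\ge0$ and $\norm{(u,v)}=1$. This gives \eqref{mult}.
Now write $\nu=J_g(x)^Tu+J_h(x)^Tv$ with $u\ge0$ and $u^Tg(x)=0$. Then
\[
0\ge u^Tg(z)+v^Th(z)\ge\ip{\nu}{z-x}-M\norm{(u,v)}\,\norm{z-x}^2,
\]
and $\norm{(u,v)}\le\kappa\norm\nu$ by \eqref{mult}.
\end{proof}

The next lemma shows that the starting point is regular and that (C)
always holds locally.

\begin{lemma}\label{lem:start}
The matrix $\partial_\omega H_{y,b}(\omega^0,1)$ is nonsingular. Moreover,
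if $x\in\Omega_\ell$, $y-x\in\NC(x)$ and $\norm{y-x}<1/\Lambda$, then $x=y$.
\end{lemma}

\begin{proof}
A kernel vector $(\dot x,\dot u,\dot v)$ satisfies
\[
\dot x+J_h(y)^T\dot v=0,\qquad J_h(y)\dot x=0,\qquad
\diag(u^0)J_g(y)\dot x+\diag(g(y))\dot u=0.
\]
The first two equations give $\dot x=0$. Then $\dot v=0$ by (B$'$), and
$\dot u=0$ because $g(y)<0$. For the second claim, \eqref{prox} with $z=y$
and $\nu=y-x$ gives $\norm{y-x}^2\le\Lambda\norm{y-x}^3$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $y^k\to y$ and $b^k\to(\mu,a)\in\R^m_+\times\R^n$. Let
$(x^k,u^k,v^k,t_k)$ be a zero of $H_{y^k,b^k}$ with $x^k\in\Omega_\ell$,
$u^k\ge0$ and $t_k\in[0,1]$. Then a subsequence of
$(x^k,(1-t_k)u^k,v^k,t_k)$ converges to a point $(x,\bar u,v,t)$ with
$x\in\Omega_\ell$, $\bar u\ge0$ and
\begin{equation}\label{limit}
(1-t)\big(\nabla\ph(x)+ta\big)+\nu+t(x-y)=0,\qquad
\nu:=J_g(x)^T\bar u+J_h(x)^Tv .
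\end{equation}
If $t\in\{0,1\}$ or $\mu=0$, then $\bar u^Tg(x)=0$, and so $\nu\in\NC(x)$.
\end{lemma}

\begin{proof}
Put $\bar u^k=(1-t_k)u^k$. By the first block of \eqref{H}, the vectors
$J_g(x^k)^T\bar u^k+J_h(x^k)^Tv^k$ are bounded. By the last block,
$(\bar u^k)^Tg(x^k)=-t_k(1-t_k)\sum_i\mu^k_i$. Hence $(\bar u^k,v^k)$ is
bounded by \eqref{mult}, and we pass to the limit along a subsequence.
\end{proof}

\subsection{Global Convergence Analysis}

We first state the published results that are used.

\begin{lemma}[Sard's theorem \cite{Sard} and homotopy invariance of the
degree \cite{LS}]\label{lem:classical}
\leavevmode
\begin{enumerate}
\item[(a)] The critical values of a $C^2$ map from a $C^2$ manifold of
dimension at most $n+1$ to $\R^n$ form a null set.
\item[(b)] Let $V$ be a bounded relatively open subset of
$\R^d\times[\tau,1]$. Let $H:\overline V\to\R^d$ be continuous, with no
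zero on the relative boundary of $V$. Then the Brouwer degree of
$H(\cdot,t)$ on the slice $\{\omega:(\omega,t)\in V\}$ does not depend
on~$t$.
\end{enumerate}
\end{lemma}

A \emph{rectangle} means a set $I\times(0,\eps_0)$, where $I$ is a
nonempty open interval and $\eps_0>0$. To \emph{shrink} a rectangle is to
pass to a rectangle contained in it.

\begin{lemma}[{Definable sets \cite[Section~4]{DM}, \cite{Miller}}]
\label{lem:omin}
The following hold in a polynomially bounded o-minimal expansion of the
real field.
\begin{enumerate}
\item[(a)] Sets given by first-order formulas in definable data are
definable. A definable subset of $\R$ is a finite union of points and
intervals. A definable family of nonempty sets has a definable selection.
\item[(b)] A definable function of one variable is piecewise $C^1$ and
monotone, with finitely many pieces. A definable function on a rectangle
is $C^1$ after shrinking. A definable set is a finite union of $C^2$
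submanifolds.
\item[(c)] The connected components of a definable set are definable, and
any two points of a component are joined in it by a continuous definable
path. Every point in the closure of a definable set is the limit of a
continuous definable curve in the set.
\item[(d)] If $P(r,\eps)$ is definable on a rectangle, there is a finite
set of real exponents $q$, with $\eps\mapsto\eps^q$ definable, that has
the following property. For each $r$, either $P(r,\eps)=0$ for all small
$\eps$, or $\eps^{-q}P(r,\eps)$ has a finite nonzero limit as $\eps\to0$
for one of these $q$.
\item[(e)] If $P_1,P_2$ are continuous definable functions on a compact
set and $P_2$ vanishes wherever $P_1$ does, then $|P_2|\le c|P_1|^\theta$
for some $c,\theta>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:smooth}
Suppose that $f,g,h$ are $C^3$ or that (D1) holds. For every
$y\in\Omega^0_\ell$, every $\mu>0$ and almost every $a$, the leg
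$\Gamma(y,b)$ is a $C^1$ curve diffeomorphic to $[0,\infty)$, with
endpoint $(\omega^0,1)$.
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the set of $(a,\omega,t)$ such that
$(\omega,t)\in Z(y,(\mu,a))$ and $t<1$. On $\mathcal M$ the derivative of
\eqref{H} with respect to $(a,x,u)$ is block upper triangular. Its
diagonal blocks $t(1-t)I_n$, $J_h(x)$ and $\diag(g(x))$ are surjective.
Thus $\mathcal M$ is a $C^1$ manifold of dimension $n+1$. If $a$ is a
regular value of the projection $\mathcal M\to\R^n$, then
$Z(y,b)\cap\{t<1\}$ is a one-dimensional manifold without boundary.

For $C^3$ data $\mathcal M$ is $C^2$, so almost every $a$ is regular by
Lemma~\ref{lem:classical}(a). Under (D1), $\mathcal M$ is a finite union
of $C^2$ submanifolds. A critical point of the projection is also critical
for its restriction to any of these that contains the point, so the same
conclusion holds.

By Lemma~\ref{lem:start} and the implicit function theorem, $Z(y,b)$ is
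near $(\omega^0,1)$ a $C^1$ graph over an interval $(1-\tau,1]$. Hence the
leg is a connected one-dimensional manifold with exactly one boundary
point.
\end{proof}

The next lemma is a Leray--Schauder continuation argument. It does not
need the leg to be smooth.

\begin{lemma}\label{lem:cont}
Let $O\subset\R^n$ be an open set containing $y\in\Omega_\ell^0$. Suppose
that $\ph<\ell$ on $\Omega\cap\overline O$, and that $x=y$ is the only
point of $\Omega\cap\overline O$ with $y-x\in\NC(x)$. If $\Gamma(y,b)$ is
incomplete, then it has a piece whose $x$-projection lies in $\overline O$
and meets $\partial O$.
\end{lemma}

\begin{proof}
Choose $\tau$ with $0<\tau<\inf_{\Gamma(y,b)}t$. Let $\Sigma$ be the set
of zeros of $H_{y,b}$ with $x\in\overline O$, $u>0$ and $\tau\le t\le1$.
These zeros have $x\in\Omega^0_\ell$. If $t=1$, then
$y-x=J_h(x)^Tv\in\NC(x)$, so $x=y$, $v=0$ and $u=u^0$. Therefore
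$\Sigma\subset Z(y,b)$.

We claim that $\Sigma$ is compact. Apply Lemma~\ref{lem:limit} to a
sequence in $\Sigma$. If the limit has $t<1$, then $u^k$ converges along
the subsequence. If it has $t=1$, then \eqref{limit} gives $y-x\in\NC(x)$,
so $x=y$, and $u^k_i=-t_k\mu_i/g_i(x^k)$ converges again. In both cases
the limit satisfies $u_ig_i(x)=-t\mu_i<0$. So $u>0$, and the limit belongs
to $\Sigma$.

Let $C$ be the component of $(\omega^0,1)$ in $\Sigma$. It is a piece of
the leg, and it does not meet $\{t=\tau\}$. Suppose that it does not meet
$\{x\in\partial O\}$ either. In a compact metric space, a component is the
intersection of the open and closed sets containing it. So there is a set
$\Sigma'\supset C$, open and closed in $\Sigma$, on which $x\in O$ and
$t>\tau$. Take a bounded relatively open neighborhood $V$ of $\Sigma'$ in
$\R^{n+m+s}\times[\tau,1]$ whose closure lies in
$\{x\in O,\ u>0,\ t>\tau\}$ and misses $\Sigma\setminus\Sigma'$.

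The map $H_{y,b}$ has no zero on the relative boundary of $V$. The slice
of $V$ at $t=\tau$ is empty, so the degree there is $0$. The slice at
$t=1$ contains exactly one zero, which is nonsingular, so the degree there
is $\pm1$. This contradicts Lemma~\ref{lem:classical}(b).
\end{proof}

We now study the points near which legs can fail without producing
descent.

\begin{definition}
A point $x^*\in\Omega$ with $\ph(x^*)<\ell$ is a \emph{stalling point} if
there are $y^k\to x^*$ in $\Omega_\ell^0$ and $b^k\to0$ such that every
$\Gamma(y^k,b^k)$ is incomplete and $\Delta(y^k,b^k)\to0$.
\end{definition}

Let $E$ be the set of triples $(y,b,x)$ such that $x$ is the $x$-component
of a point of $Z(y,b)$, and put
\[
S(x^*)=\{z:(x^*,0,z)\in\overline E\}.
\]
This is a compact subset of $\Omega_\ell$. By Lemma~\ref{lem:limit}, for
each $z\in S(x^*)$ there are $t\in[0,1]$ and $\nu\in\NC(z)$ with
\begin{equation}\label{S}
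(1-t)\nabla\ph(z)+\nu+t(z-x^*)=0 .
\end{equation}

\begin{lemma}\label{lem:sphere}
If $x^*$ is a stalling point, then for every sufficiently small $r>0$
there is $z\in S(x^*)$ with $\norm{z-x^*}=r$ and
$\ph(z)\ge\ph(x^*)-\psi(2r)$.
\end{lemma}

\begin{proof}
Let $O$ be the open ball of radius $r$ about $x^*$, where $r$ is so small
that $2r<1/\Lambda$ and $\ph<\ell$ on $\overline O$. For large $k$ we have
$y^k\in O$, and Lemma~\ref{lem:start} shows that Lemma~\ref{lem:cont}
applies. We obtain a piece $C$ of $\Gamma(y^k,b^k)$ with $R(C)\le2r$ that
contains a point with $x$-component $x^k\in\partial O$. Hence
\[
\Delta(y^k,b^k)\ge\ph(y^k)-\ph(x^k)-\psi(2r).
\]
Any accumulation point $z$ of $(x^k)$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:degenerate}
Every stalling point is a degenerate stationary point.
\end{lemma}

\begin{proof}
Let $x^*$ be a stalling point and let $r_k\downarrow0$. Take $z^k$ from
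Lemma~\ref{lem:sphere} with $r=r_k$, and take $t_k,\nu^k$ from \eqref{S}.
For large $k$ we have $\psi(2r_k)\le r_k^2$, so
\[
\ip{\nabla\ph(z^k)}{x^*-z^k}\le\ph(x^*)-\ph(z^k)+Mr_k^2\le(M+1)r_k^2 .
\]
Also $\norm{\nu^k}\le(1-t_k)G+t_kr_k$ by \eqref{S}. Take the inner product
of \eqref{S} with $x^*-z^k$, use \eqref{prox}, and divide by $r_k^2$. This
gives
\[
t_k\le(1-t_k)(M+1+\Lambda G)+\Lambda r_kt_k .
\]
Once $\Lambda r_k\le\frac12$, it follows that $t_k<1$ and that
$\lambda_k=t_k/(1-t_k)$ is at most $2(M+1+\Lambda G)$. Dividing \eqref{S}
by $1-t_k$, we find $u^k\ge0$ and $v^k$ with $(u^k)^Tg(z^k)=0$ such that
$L_k=\ph+(u^k)^Tg+(v^k)^Th$ satisfies
\begin{equation}\label{Lk}
\nabla L_k(z^k)=-\lambda_k(z^k-x^*).
\end{equation}
The multipliers are bounded by \eqref{mult}. Pass to a subsequence along
which $(u^k,v^k)\to(u^*,v^*)$, $\lambda_k\to\lambda\ge0$ and
$(z^k-x^*)/r_k\to e$, where $\norm e=1$. The limit of \eqref{Lk} shows
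that $x^*$ is stationary, with multipliers $(u^*,v^*)$.

Suppose that $x^*$ is nondegenerate. Let $L_*=\ph+(u^*)^Tg+(v^*)^Th$ and
$A=\nabla^2L_*(x^*)$, and let $\mathcal T$ be the orthogonal complement of
the constraint gradients active at $x^*$. By strict complementarity, $z^k$
and $x^*$ have the same active set for large $k$. Hence $e\in\mathcal T$,
and $\nabla L_k(x^*)=\nabla L_k(x^*)-\nabla L_*(x^*)$ is orthogonal to
$\mathcal T$. Moreover,
\[
\nabla L_k(z^k)-\nabla L_k(x^*)=r_kAe+o(r_k).
\]
Thus \eqref{Lk} gives $\ip{Ae}{d}=-\lambda\ip ed$ for all
$d\in\mathcal T$, and nondegeneracy forces $\lambda>0$. Since the active
sets agree,
\[
\ph(z^k)-\ph(x^*)=L_*(z^k)-L_*(x^*)=-\tfrac12\lambda r_k^2+o(r_k^2).
\]
This contradicts $\ph(z^k)-\ph(x^*)\ge-\psi(2r_k)$.
\end{proof}

Under (D1) we shall exclude degenerate stalling points as well. Relation
\eqref{S} is not enough for this, because every stationary point satisfies
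it with $t=0$. We must show that legs cannot drift along a continuum of
stationary points. To do so we differentiate the homotopy equation along a
definable two-parameter family of zeros. The method is modelled on the use
of ``wings'' in the study of Thom's $a_f$ condition in stratification
theory; compare \cite{KP}. Here the complementarity equations contribute
additional logarithmic derivatives, which the following lemma controls.

\begin{lemma}\label{lem:asym}
Let $P(r,\eps)$ be definable on a rectangle, in a structure as in
Lemma~\ref{lem:omin}. After shrinking the rectangle, either $P\equiv0$, or
$P$ is $C^1$ and there are $q\in\R$ and a nowhere vanishing $C^1$ function
$c(r)$ such that, for every $r$, as $\eps\to0$,
\begin{equation}\label{asym}
\eps^{-q}P\to c(r),\qquad
\frac{\eps\,\partial_\eps P}{P}\to q,\qquad
\frac{\partial_rP}{P}\to\frac{c'(r)}{c(r)} .
\end{equation}
In the second case, if $P\to0$, then $q>0$, $\eps\,\partial_\eps P\to0$
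and $\partial_rP\to0$.
\end{lemma}

\begin{proof}
Suppose that a definable property holds for each $r$ and all $\eps$ below
a threshold depending on $r$. Then it holds on a smaller rectangle,
because the threshold can be chosen definable, and hence continuous on a
subinterval. By this remark and Lemma~\ref{lem:omin}(a), (b) and (d), we
may assume either that $P\equiv0$, or that $P$ is $C^1$ and
\[
P=\eps^q\big(c(r)+Q(r,\eps)\big),
\]
where $c$ is $C^1$ and nowhere zero, and $Q(r,\eps)\to0$ for every $r$.

By monotonicity, $\eps\,\partial_\eps Q$ and $\partial_rQ$ have limits in
$[-\infty,\infty]$ as $\eps\to0$. The first limit is $0$, since otherwise
integration in $\eps$ would make $Q(r,\cdot)$ unbounded. Suppose that the
second limit is nonzero for infinitely many $r$. On some subinterval it
then has constant sign and is bounded away from zero. By the opening
remark, the same is true of $\partial_rQ$ on a smaller rectangle.
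Integration in $r$ now contradicts $Q\to0$. So the second limit vanishes
for all but finitely many $r$, which we remove by shrinking. This proves
\eqref{asym}, and the last assertion follows from it.
\end{proof}

\begin{lemma}\label{lem:nostall}
Under (D1) there are no stalling points.
\end{lemma}

\begin{proof}
Suppose that $x^*$ is a stalling point. The sets $E$ and $S(x^*)$ are
definable.

\emph{Step 1: $S(x^*)$ contains an arc on which $\ph$ is constant.}
For small $r>0$ put
\[
\Phi(r)=\max\{\ph(z)-\ph(x^*):z\in S(x^*),\ \norm{z-x^*}=r\}.
\]
This function is definable, and $\Phi(r)\ge-\psi(2r)$ by
Lemma~\ref{lem:sphere}. If $\Phi$ were negative for all small $r$, then
$-\Phi$ would be bounded below by a power of $r$, by
Lemma~\ref{lem:omin}(d). This is impossible, so $\Phi\ge0$ on some
interval $(0,r_0)$. Select a definable curve $z(r)\in S(x^*)$ with
$\norm{z(r)-x^*}=r$ and $\ph(z(r))\ge\ph(x^*)$. After decreasing $r_0$,
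the curve is $C^1$ and $\ph\circ z$ is monotone. Since
$\ph(z(r))\to\ph(x^*)$ as $r\to0$, we have $(\ph\circ z)'\ge0$.
Differentiating $\norm{z(r)-x^*}^2=r^2$ gives
\begin{equation}\label{radial}
\ip{z(r)-x^*}{z'(r)}=r .
\end{equation}
We have $h\circ z=0$, and $g_i\circ z$ has a maximum wherever it vanishes.
Hence $z'(r)$ is orthogonal to $\NC(z(r))$. The inner product of \eqref{S}
with $z'(r)$ is therefore
\[
(1-t)(\ph\circ z)'(r)+tr=0 .
\]
Both terms are nonnegative, so $t=0$ and $(\ph\circ z)'(r)=0$. Thus
$\ph(z(r))=\ph(x^*)$ on $(0,r_0)$.

\emph{Step 2: a family of zeros approaching the arc.}
By the definition of $S(x^*)$ and definable selection, there is a
definable map $(r,\eps)\mapsto(y,b,x)\in E$ on $(0,r_0)\times(0,1)$ with
\[
\norm{y-x^*}+\norm b+\norm{x-z(r)}<\eps .
\]
Put $F(r,\eps)=\ph(x(r,\eps))-\ph(x^*)$ and
$G_i(r,\eps)=g_i(x(r,\eps))<0$. By Step~1, $F\to0$ as $\eps\to0$. Apply
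Lemma~\ref{lem:asym} successively to $F$, to each $G_i$, and to each
coordinate of $x-z(r)$. On the resulting rectangle $x$ is $C^1$. Fix $r$
in its base. As $\eps\to0$,
\begin{equation}\label{wing}
\eps\,\partial_\eps x\to0,\qquad \partial_rx\to z'(r),\qquad
\frac{\eps\,\partial_\eps G_i}{G_i}=O(1),\qquad
\frac{\partial_rG_i}{G_i}=O(1).
\end{equation}

\emph{Step 3: comparison of the two derivatives.}
For each $\eps$ choose $u,v,t$ with $(x,u,v,t)\in Z(y,b)$, and put
$\rho=(1-t)/t$. Let $D$ be either $\eps\,\partial_\eps$ or $\partial_r$.
We have $J_h(x)Dx=0$ and $u_i=-t\mu_i/G_i$. Take the inner product of the
first block of \eqref{H} with $Dx$ and divide by $t$:
\begin{equation}\label{key}
\rho\,DF-(1-t)\sum_{i=1}^m\mu_i\frac{DG_i}{G_i}
+\ip{x-y+(1-t)a}{Dx}=0 .
\end{equation}
Since $\mu\to0$, the middle term tends to $0$ for both choices of $D$, by
\eqref{wing}. Also $x-y+(1-t)a\to z(r)-x^*$. Thus \eqref{radial},
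\eqref{wing} and \eqref{key} give
\begin{equation}\label{two}
\rho\,\eps\,\partial_\eps F\to0,\qquad \rho\,\partial_rF\to-r\ne0 .
\end{equation}
The second limit excludes $F\equiv0$. Hence $F$ satisfies \eqref{asym},
with $q>0$ because $F\to0$. The first limit in \eqref{two} then gives
$\rho F\to0$. As $\partial_rF/F$ is bounded, we get
$\rho\,\partial_rF\to0$. This contradicts the second limit in \eqref{two}.
\end{proof}

\begin{theorem}\label{main}
Let $f,g,h$ be $C^2$, and assume (A$'$) and (B$'$). Fix positive numbers
$\eta_k\to0$. Consider any recentred continuation, from any
$y^0\in\Omega^0_\ell$, with $\norm{b^k}\le\eta_k$.
\begin{enumerate}
\item[(i)] \textbf{Convergence.} If the continuation stops, then the
accumulation points of $(x,u,v)$ as $t\to0$ on the last leg form a
nonempty set, and each of them solves \eqref{KKT} with $w=w^0$ and
$x\in\Omega_\ell$. If it never stops, then the $x$-projections of
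$C_0,C_1,\dots$ have a connected bounded union. Their accumulation points
as $k\to\infty$ form a nonempty set of KKT points with weight $w^0$, all
of them degenerate.

\item[(ii)] \textbf{Finite termination.} If (D1) or (D2) holds, then the
continuation stops. For each $\ell_0<\ell$ there is $N<\infty$, depending
only on $f,g,h,w^0,\ell,\ell_0$ and $(\eta_k)$, such that at most $N$ legs
are used whenever $\ph(y^0)\le\ell_0$.

\item[(iii)] \textbf{Finite length and a single limit.} Under (D1), the
last leg contains a piecewise $C^1$ path of finite length that starts at
its initial point and converges to a point $(\omega^*,0)$, where
$\omega^*=(x^*,u^*,v^*)$ solves \eqref{KKT} with $w=w^0$. Along this path
$\norm{\omega-\omega^*}\le c\,t^\theta$ for some $c,\theta>0$. If the leg
is a curve as in Lemma~\ref{lem:smooth}, the path covers the whole leg.
The $x$-projections of the legs contain a piecewise $C^1$ path of finite
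length from $y^0$ that converges to $x^*$.

\item[(iv)] \textbf{Smoothness.} Suppose that $f,g,h$ are $C^3$ or that
(D1) holds, and that each $a^k$ is drawn from a distribution with a
density, given $y^k$, $\mu^k$ and the earlier choices. Then, with
probability one, every leg is a $C^1$ curve diffeomorphic to $[0,\infty)$.

\item[(v)] \textbf{The cone avoidance case.} If $\Omega$ is bounded,
$\ell>\max_\Omega\ph$, and (C) holds for $x^0=y^0$, then the first leg is
complete, for every $b^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On a complete leg, apply Lemma~\ref{lem:limit} to any sequence with
$t_k\to0$. A subsequence of $(x^k,u^k,v^k)$ converges, and by
\eqref{limit} every such limit solves \eqref{KKT} with $w=w^0$.

Suppose that no leg is complete. The $x$-projection of $C_k$ is connected,
lies in $\Omega_\ell$, and contains $y^k$ and $y^{k+1}$. So the union is
connected and bounded. By Definition~\ref{def:cont},
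\begin{equation}\label{descent}
\ph(y^k)-\ph(y^{k+1})\ge\tfrac12\Delta(y^k,b^k)+\psi(R(C_k))\ge0 .
\end{equation}
Since $\ph$ is bounded on $\Omega_\ell$, it follows that
$\Delta(y^k,b^k)\to0$ and $R(C_k)\to0$. The projections therefore have the
same accumulation points as the bounded sequence $(y^k)$. Each such point
$x^*$ satisfies $\ph(x^*)\le\ph(y^0)<\ell$ and is a stalling point. By
Lemma~\ref{lem:degenerate} it is a degenerate stationary point.

(ii) There are no stalling points, by Lemma~\ref{lem:nostall} under (D1)
and by Lemma~\ref{lem:degenerate} under (D2). Hence there is $\delta>0$
such that every incomplete leg $\Gamma(y,b)$ with $\ph(y)\le\ell_0$ and
$\norm b\le\delta$ has $\Delta(y,b)\ge\delta$. Indeed, the reference
points of counterexamples with $\delta\to0$ would accumulate at a stalling
point in the compact set $\Omega_{\ell_0}$. Choose $k_0$ with
$\eta_k\le\delta$ for $k\ge k_0$. By \eqref{descent}, $\ph(y^k)$ never
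increases, and each incomplete leg with $k\ge k_0$ lowers it by at least
$\delta/2$. We may therefore take
\[
N=k_0+1+\frac2\delta\Big(\ell-\min_{\Omega_\ell}\ph\Big).
\]

(iii) Each leg is a component of a definable set, so it is definable. By
(i), the closure of the last leg contains a point $(\omega^*,0)$ that
solves \eqref{KKT}. By Lemma~\ref{lem:omin}(c), there is a continuous
definable map $\gamma$ on $[0,1]$ such that $\gamma(0)$ is the initial
point of the leg, $\gamma([0,1))$ lies in the leg, and
$\gamma(1)=(\omega^*,0)$. Its coordinates are bounded, piecewise $C^1$ and
piecewise monotone, so its length is finite. Along $\gamma$ the coordinate
$t$ vanishes only at the final point, and Lemma~\ref{lem:omin}(e) gives
the H\"older estimate.

If the leg is diffeomorphic to $[0,\infty)$, then $\gamma([0,1))$ is a
connected subset that contains the endpoint and lies in no compact subset
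of the leg. It is therefore the whole leg. Finally, each earlier leg
$\Gamma_k$ contains a continuous definable path from its initial point to
a point with $x$-component $y^{k+1}$. We concatenate the $x$-projections
of these finitely many paths and of $\gamma$.

(iv) Apply Lemma~\ref{lem:smooth} at each of the countably many stages.

(v) Apply Lemma~\ref{lem:cont} with $O=\R^n$. Since $\partial O$ is empty,
the leg cannot be incomplete.
\end{proof}

If $\Omega$ is bounded, we may take $\ell_0=\max_\Omega\ph$, and then one
number $N$ serves for all $y^0\in\Omega^0$. Parts (i) and (v) with $a=0$
give the convergence assertion of \cite[Theorem~1]{OYZB} for the original
homotopy, under the weaker qualification (B$'$) and for every reference
point that satisfies (C).

The hypotheses of (iv) differ from those of the smoothness assertion in
\cite{OYZB}, which is stated for $C^2$ data and $a=0$. The version of
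Sard's theorem used there requires $H\in C^2$, which is why we ask for
$C^3$ data or (D1). Also, when $s>0$ the reference point varies in a
manifold of dimension $n-s$, so it does not supply $n$ independent
perturbations. The vector $a$ supplies them.

\section{Continuation Algorithms}
\label{sec:alg}

\subsection{Continuation from a Strictly Feasible Point}

When the legs are curves, Definition~\ref{def:cont} takes the form of
Algorithm~\ref{alg}. Each leg can be traced by a predictor--corrector
method \cite{AG}. As in \cite{OYZB}, the theory concerns exact paths, so
$N$ counts legs and not predictor--corrector steps.

\begin{algorithm}[h]
\caption{Recentred homotopy continuation for a weight $w^0$}
\label{alg}
\begin{algorithmic}[1]
\STATE Choose $y^0\in\Omega^0_\ell$ and positive numbers $\eta_k\to0$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose $\mu^k>0$ with $\norm{\mu^k}\le\eta_k/2$. Draw $a^k$
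uniformly from the ball $\norm a\le\eta_k/2$.
\STATE Trace the leg $\Gamma(y^k,b^k)$ from $t=1$.
\IF{the leg is complete}
\RETURN an accumulation point of $(x,u,v)$ as $t\to0$.
\ENDIF
\STATE Select an initial segment with gain at least
$\frac12\Delta(y^k,b^k)$.
\STATE Let $y^{k+1}$ minimize $\ph$ over the $x$-projection of this
segment.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A leg may also be abandoned when it reaches a fixed distance $R_0>0$ from
its reference point. This adds the condition $\norm{x-y}<R_0$ to the
definition of $Z(y,b)$. Parts (i)--(iv) of Theorem~\ref{main} remain true,
because their proofs use Lemma~\ref{lem:cont} only in
Lemma~\ref{lem:sphere}, where we may require $2r<R_0$.

\subsection{Continuation from an Infeasible Point}

Convergence from infeasible points is observed numerically in \cite{OYZB}.
Since Theorem~\ref{main} imposes no condition on the shape of the feasible
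set, it can be applied to the classical exact penalty reformulation.

\begin{corollary}\label{cor:infeasible}
Let $\vartheta(x)=\max_{i,j}\{0,\,g_i(x),\,|h_j(x)|\}$, let $x^0\in\R^n$
be arbitrary, and let $B>\vartheta(x^0)$. Suppose that
$X=\{x:\vartheta(x)\le B\}$ is bounded. Suppose also that
$J_g(x)^Tu+J_h(x)^Tv\ne0$ whenever $x\in X$, $u\ge0$, $Ug(x)\ge0$ and
$(u,v)\neq0$. For all sufficiently large $\pi_0$, the problem
\begin{equation}\label{elastic}
\min_{x,\zeta}\ \big(f_i(x)+\pi_0\zeta\big)_{i=1}^p
\quad\text{subject to}\quad
g_i(x)\le\zeta,\quad \pm h_j(x)\le\zeta,\quad 0\le\zeta\le B
\end{equation}
has the following properties. It satisfies (A$'$) and (B$'$) for large
$\ell$. The point $(x^0,\zeta^0)$ is strictly feasible whenever
$\vartheta(x^0)<\zeta^0<B$. Each stationary point has the form $(x,0)$,
where $x$ is a KKT point of \eqref{MOO} with weight $w^0$. In particular,
for analytic or semialgebraic data, finitely many legs lead from $x^0$ to
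a KKT point of \eqref{MOO}.
\end{corollary}

\begin{proof}
Boundedness and strict feasibility are clear. By compactness there is
$c>0$ such that
\begin{equation}\label{emfcq}
\norm{J_g(x)^Tu+J_h(x)^Tv}\ge c\big(\norm u_1+\norm v_1\big)
\end{equation}
for all $x,u,v$ as in the hypothesis. Let $u,v^+,v^-\ge0$ be complementary
multipliers for the constraints of \eqref{elastic} that involve $g$, $h$
and $-h$, and put $v=v^+-v^-$. If $\zeta>0$, then $Ug(x)\ge0$ and
$v_j^+v_j^-=0$ for all $j$.

At a feasible point with $\zeta<B$, increasing $\zeta$ strictly decreases
every active constraint, which gives (B$'$). At a point with $\zeta=B$,
consider a vanishing nonnegative combination of active gradients. Its
$x$-part and \eqref{emfcq} give $u=0$ and $v^\pm=0$. Its $\zeta$-part then
shows that the remaining multiplier is zero.

At a stationary point with $\zeta>0$, the $\zeta$-equation gives
$\pi_0\le\norm u_1+\norm v_1$. The $x$-equation and \eqref{emfcq} bound
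the right side by $\max_X\norm{\nabla\ph}/c$. For larger $\pi_0$ we must
have $\zeta=0$, and then $(x,w^0,u,v)$ solves \eqref{KKT}. The last claim
follows from Theorem~\ref{main}.
\end{proof}

\section{Examples}
\label{sec:examples}

Both examples satisfy (A) and (B), and we take $\ell>\max_\Omega\ph$. The
conclusions do not depend on the rule by which the next reference point is
selected on a leg.

\begin{example}[\textbf{An Analytic Problem That Needs Many Legs}]
\label{ex:many}
Let
\[
f(x)=\big((x_1-1)^2,(x_1+1)^2\big),\qquad g(x)=x_1^2-L^2,\qquad
h(x)=x_2-4\sin x_1,
\]
and $w^0=(\frac12,\frac12)$, so that $\ph=x_1^2+1$. The feasible set is an
arc, and the origin is its only stationary point. The inner product of the
first block of \eqref{H} with the tangent vector $d=(1,4\cos x_1)$ gives
\begin{equation}\label{sine}
(1-t)\big(2(1+u)x_1+t\ip ad\big)
+t\big(x_1-y_1+16(\sin x_1-\sin y_1)\cos x_1\big)=0 .
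\end{equation}
Suppose that $\norm a\le1$ and $y_1\ge3+2\pi$. Choose
$\xi\in[y_1-2\pi,y_1)$ congruent modulo $2\pi$ to $\pi/4$ if
$\sin y_1\le0$, and to $5\pi/4$ otherwise. At $x_1=\xi$, the coefficient
of $1-t$ in \eqref{sine} is at least $6-\sqrt{17}>0$, and the second
summand is at least $t(8-2\pi)>0$. So the leg stays in
$\{x_1>\xi\}$. Since $\xi\ge3$, it is incomplete, and every point on it
has $x_1>y_1-2\pi$.

If $L>y_1^0\ge3+2\pi N$, then more than $N$ legs are needed. Thus a single
path does not suffice without (C), even for convex quadratic objectives on
a contractible feasible set. Moreover, the bound in Theorem~\ref{main}(ii)
cannot depend on $n,p,m,s$ alone.
\end{example}

\begin{example}[\textbf{A Smooth Problem That Needs Infinitely Many Legs}]
\label{ex:infinite}
Let $m=0$, and let $\Omega\subset\R^4$ be the torus
$x_1^2+x_2^2=x_3^2+x_4^2=1$, with coordinates
$x=(\cos\alpha,\sin\alpha,\cos\beta,\sin\beta)$. Let
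$\Xi=\{\sin\beta=0\}$, and put $\sigma=\cos\beta/|\sin\beta|$ outside
$\Xi$. Take a $C^\infty$ function $\chi$ that equals $1$ on $[0,\pi]$ and
has support in $(-1,4)$. Define
\[
Q=\sum_{j\in\mathbb Z}\chi(\sigma-2\pi j)
\Big(2\sin(j^3\alpha)\cos\sigma-\tfrac12\sin(2j^3\alpha)\Big),
\qquad
\ph=\tanh\sigma+c_0\,Q\sech^2\sigma ,
\]
with $\ph=\cos\beta$ on $\Xi$. The summands have disjoint supports, so $Q$
and $\partial_\sigma Q$ are bounded. Fix $c_0>0$ so small that
\[
\tfrac12\sech^2\sigma\le\partial_\sigma\ph\le\tfrac32\sech^2\sigma .
\]
Near $\Xi$, each derivative of $\ph$ of positive order in $(\alpha,\beta)$
is bounded by a power of $|\sigma|$ times $e^{-2|\sigma|}$. Hence $\ph$ is
$C^\infty$ on $\Omega$, and its stationary set is exactly $\Xi$. Extend
$\ph$ smoothly to $\R^4$, and take any $C^\infty$ objectives whose
weighted sum is $\ph$.

\emph{We claim that $\Gamma(y,a)$ is incomplete whenever $a_4\ne y_4$.}
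Let $\theta_j(\alpha)=\arccos\cos(j^3\alpha)\in[0,\pi]$ and
$K_j=\{\sigma=2\pi j+\theta_j(\alpha)\}$. On $K_j$ we have
$\cos\sigma=\cos(j^3\alpha)$, so $\partial_\alpha Q=j^3$. Since
$|d\sigma/d\beta|=1+\sigma^2$,
\begin{equation}\label{ratio}
\frac{|\partial_\alpha\ph|}{|\partial_\beta\ph|}
\ge\frac{2c_0|j|^3}{3(1+\sigma^2)}\quad\text{on }K_j .
\end{equation}
The right side tends to infinity uniformly as $|j|\to\infty$.

At a zero of \eqref{H}, with $\tilde y=y-(1-t)a$, we have
\[
(1-t)\,\partial_\alpha\ph=t\ip{\tilde y}{\partial_\alpha x},\qquad
(1-t)\,\partial_\beta\ph=t\ip{\tilde y}{\partial_\beta x}.
\]
As $t\to0$ and $x\to\Xi$, the quantity $|\ip{\tilde y}{\partial_\beta x}|$
tends to $|y_4-a_4|>0$. So there are $\tau\in(0,1)$, constants
$c_1,c_2>0$ and a neighborhood $V$ of $\Xi$ in $\Omega$ such that every
zero with $x\in V$ and $0<t\le\tau$ satisfies
\begin{equation}\label{torus}
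|\partial_\beta\ph|\ge c_1t,\qquad
|\partial_\alpha\ph|\le c_2|\partial_\beta\ph| .
\end{equation}
For $j\ge1$, the set
$V_j=\Xi\cup\{\sigma>2\pi j+\theta_j\}\cup\{\sigma<-2\pi j+\theta_j\}$ is
an open neighborhood of $\Xi$ with boundary $K_j\cup K_{-j}$. Take $j$ so
large that $\overline{V_j}\subset V$, that $|\partial_\beta\ph|<c_1\tau$
on $\overline{V_j}$, and that the ratio in \eqref{ratio} exceeds $c_2$ on
$K_{\pm j}$. By \eqref{torus}, no zero has $(x,t)$ in
$\overline{V_j}\times\{\tau\}$ or in $\partial V_j\times(0,\tau]$. The leg
is connected and starts at $t=1$, so it never enters $V_j\times(0,\tau)$.
A complete leg would accumulate in $\Xi\times\{0\}$, by
Lemma~\ref{lem:limit}. This proves the claim.

For the original homotopy, where $a=0$, no path from a nonstationary
reference point reaches $t=0$. With random $a^k$, Algorithm~\ref{alg}
almost surely never stops. Hence the second alternative of
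Theorem~\ref{main}(i) does occur, and (D1) cannot be replaced by
$C^\infty$ smoothness in Theorem~\ref{main}(ii).
\end{example}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Cone avoidance is not needed for global convergence once the reference
point may move along the homotopy path. The condition always holds
locally, so a leg that fails must travel a definite distance. For
analytic, semialgebraic or nondegenerate problems, and small parameters
$b$, the leg then achieves a definite decrease of the weighted objective.
Only finitely many legs can therefore fail. Examples~\ref{ex:many}
and~\ref{ex:infinite} show that one leg is not enough in general, and that
smoothness alone does not give finiteness.

Several questions remain open. Our bound $N$ comes from a compactness
argument, and an explicit bound for polynomial data, in terms of degrees
and coefficients, would be useful. We do not know whether $N$ can be
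chosen independently of the weight $w^0$, or whether finite termination
holds in o-minimal structures that are not polynomially bounded. Finally,
the theorem produces Pareto-critical points and makes no claim about
global Pareto optimality or coverage of the Pareto front.

\end{document}
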